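\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\WW}{\overline{\mathbb{W}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\nopagebreak\smallskip\noindent}

\title{Convolutional Wasserstein-2 Generators Are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that cyclically monotone convolutional generators can approximate every distribution that unrestricted convolutional generators can. Given two convolutionally generated image distributions, the first with a density and the second bounded, we construct a translation-invariant input convex network whose gradient transports the first to the second up to an error $\eta$ per pixel, at nearly optimal cost. One network serves all large image sizes, and its receptive field is polynomial in $1/\eta$. No smoothness or log-concavity is assumed. We also show that universality cannot be obtained by approximating the optimal transport map. There is a smooth distribution, efficiently approximable by convolutional generators, for which every local or moderately Lipschitz map misses $99\%$ of the variance of the optimal map from white noise.
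\end{abstract}

\section{Introduction}

A generative model turns a source distribution $\PP$ into a target $\QQ$ by applying a map $g$. By Brenier's theorem \cite{brenier}, if $\PP$ has a density, nothing is lost by requiring $g$ to be \textbf{cyclically monotone}, i.e.\ the gradient of a convex potential. The Wasserstein-2 generative networks of Korotin et al.\ \cite{w2gn} rest on this fact. They represent the potential by an input convex neural network (ICNN, \cite{amos}).

Image generators obey a second restriction. They are \textbf{convolutional}: the same local rule is applied at every pixel, so the model does not grow with the image. Brenier's theorem ignores the arrangement of the pixels, and it is not clear that the two restrictions are compatible. Korotin et al.\ raise this concern after observing failures of their convolutional ICNN in style transfer \cite[Section 5.3]{w2gn}. It splits into two questions.
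\begin{itemize}[leftmargin=*]
\item Suppose that some convolutional network generates $\QQ$. Can $\QQ$ be generated, up to a small error, by a map that is both convolutional and cyclically monotone?
\item Is the optimal transport map to $\QQ$ close to a convolutional map?
\end{itemize}
The usual approximation theory reaches the first question through the second \cite[Theorem 4.2]{w2gn}. We show that they have opposite answers. Our \textbf{main contributions} are:
\begin{enumerate}[leftmargin=*]
\item A proof that gradients of convolutional ICNNs are \textbf{universal generators}, uniformly in the image size and with a polynomial receptive field (Theorem \ref{thm-main}, Corollary \ref{cor}). It covers signals, images and volumes, and both noise-to-image and image-to-image transport.
\item A way to cut an image into blocks by a local, translation-equivariant rule that \textbf{preserves convexity} of the potential (Subsection \ref{sec-construction}).
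\item A proof that the optimal map from white noise can be \textbf{noise sensitive}, and hence out of reach of local and Lipschitz architectures, although the target is easy to generate (Theorem \ref{thm-chaos}).
\end{enumerate}

\textbf{Outline.} Section \ref{sec-related} reviews earlier work and Section \ref{sec-prelim} fixes the setting. Section \ref{sec-main} describes the construction and states the results. Appendix \ref{app-proofs} contains the proofs, and Appendix \ref{app-nets} realizes our functions as neural networks.

\section{Related Work}\label{sec-related}

\textbf{Convex potentials} are fitted by ICNNs in \cite{makkuva,w2gn}. ICNNs approximate convex functions \cite{chen}, and their gradients are universal generators in each fixed dimension \cite{huang}. In these results the network sees the whole input and grows with it. For stationary Gaussian images the optimal map is a linear convolution \cite{flamary}. Known limitations include size lower bounds for ICNNs \cite{hertrich} and instability of optimal maps under changes of the target \cite{letrouit}. Theorem \ref{thm-chaos} concerns perturbations of the input, and its lower bound also applies to networks with no convexity constraint.

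\textbf{Transport between stationary fields} is measured by the per-coordinate distance of Gray, Neuhoff and Shields \cite{gray}. The closest work to ours is by R\"uschendorf and Sei \cite{rs}. They show that the gradient of a sum of shifted convex functions couples a stationary field optimally to its own image. These are the maps studied here, and Corollary \ref{cor} identifies the closure of the set of their images. Kolesnikov and Zaev \cite{kz} study exact equivariant optimal maps and construct them from certain Gibbs measures to white noise.

Our \textbf{techniques} have several sources. Filling space with cubes of many sizes follows the quasi-tilings of Ornstein and Weiss \cite{ow}. The new difficulty is that the tiling must be the maximizer of a total score. The covering estimate is a mean porosity argument in the spirit of \cite{kr}. Theorem \ref{thm-chaos} uses information-constrained transport \cite{bai}, sliding-block codes that imitate independent noise \cite{mao}, and soft covering \cite{wyner} with the Jensen argument of \cite{hou}. Its mechanism is modelled on the entropy crisis found by series expansions and numerics in the hierarchical random energy model \cite{hrem}. Its conclusion is an analogue of disorder chaos \cite{chatterjee}.

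\section{Preliminaries}\label{sec-prelim}

An image is a point $x\in(\RR^c)^{\Lambda}$. Here $\Lambda=(\ZZ/n\ZZ)^d$ is a grid of $N=n^d$ pixels with circular padding, and $c$ is the number of channels. Distances between pixels are in the maximum norm. We write $x_U$ for the restriction of $x$ to $U$, and $B_r=[-r,r]^d$. The image of $\PP$ under $g$ is $g\circ\PP$. Distributions are compared by the \textbf{Wasserstein-2 distance per pixel},
$$\WW(\mu,\mu')^2=\min\Big\{\tfrac1N\,\EE\|Y-Y'\|^2:\ Y\sim\mu,\ Y'\sim\mu'\Big\}.$$

A \textbf{convolutional distribution} of radius $r$ is the sequence $(\PP_n)$ of laws of the images
$$X_v=G(Z_{v+B_r}),\qquad v\in\Lambda.$$
The noise variables $Z_v$ are i.i.d.\ in a standard Borel space, $G$ is measurable, and $\EE\|X_v\|^2<\infty$. Neither $G$ nor the law of $Z_v$ depends on $n$. The same formula defines a field on $\ZZ^d$. A crop of side at most $n-2r$ has the same law on $\Lambda$ as on $\ZZ^d$.

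A \textbf{ConvICNN} with window $D=[0,\rho)^d$ is a potential
\begin{equation}\label{convicnn}
\psi(x)=\sum_{u\in\Lambda}f(x_{u+D})+\frac\beta2\|x\|^2,
\end{equation}
where $f$ is an ICNN and $\beta\ge0$. We use stride one, so $\nabla\psi$ commutes with all translations and the same weights apply to every $n$.

\section{Cyclically Monotone Convolutional Generators}\label{sec-main}

Subsection \ref{sec-construction} builds the potential. Subsection \ref{sec-results} states what potentials of the form \eqref{convicnn} can and cannot approximate.

\subsection{Construction}\label{sec-construction}

If equivariance were not required, one could cut the image along a fixed grid and transport each block separately. Averaging over the shifts of the grid restores equivariance. However, it averages images that may be very different, and so it changes the generated distribution. Choosing the cuts from the input avoids averaging, but an arbitrary choice destroys monotonicity.

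The \textbf{key idea} is to take the \emph{maximum} of the block potentials over all placements of the blocks. A maximum of convex functions is convex, and its gradient uses a single placement. The danger is that the best placement depends on the whole image. We prevent this by charging a price for each block, so high that blocks of any one size are rare. Many sizes together still fill almost all of the image.

Fix integers $A,L_0,K$ and a number $\tau\in(0,1)$, and let $L_k=A^kL_0$. For $0\le k<K$, a \textbf{$k$-cube}, or cube of level $k$, is a set $B=u+[0,2L_k)^d$. We call $u$ its corner. Its \textbf{enlargement} $B^+$ consists of the pixels within distance $L_k$ of $B$. A \textbf{packing} is a family of cubes such that $B^+\cap B'=\emptyset$ for any two distinct members with $\mathrm{level}(B)\le\mathrm{level}(B')$.

Let $\psi_k$ be a Brenier potential between the crops of $\PP$ and $\QQ$ on a $k$-cube. Given prices $\theta_k$, the score of a $k$-cube is $w(B)=\psi_k(x_B)-\theta_k$. For a finite set of pixels $U$ put
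\begin{equation}\label{Psi}
\Psi_k(U)=\max\Big\{\sum_{B\in\omega}w(B):\ \omega\text{ is a packing with levels}\le k\text{ and all }B^+\subset U\Big\}.
\end{equation}
The empty packing is allowed. Set $\Psi_{-1}=0$ and $\Psi=\Psi_{K-1}$. Each $\Psi_k(U)$ is a convex function of $x_U$. The \textbf{gain} of a $k$-cube is its score minus the score that it displaces:
$$\Delta(B)=w(B)+\Psi_{k-1}(B^+\setminus B)-\Psi_{k-1}(B^+).$$
The potential is obtained in two steps.
\begin{enumerate}[leftmargin=*]
\item For $k=0,\dots,K-1$ in turn, let $M_k$ be the largest gain of a $k$-cube with corner in $[0,L_k)^d$, where $x$ is the source field. As $M_k+\theta_k$ does not depend on $\theta_k$, we can choose $\theta_k$ to be a quantile of it, so that
\begin{equation}\label{price}
\Pr(M_k>0)\le\tau\le\Pr(M_k\ge0).
\end{equation}
\item Put $f=\rho^{-d}\,\Psi(D)$ and approximate this convex function by an ICNN.
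\end{enumerate}

\subsection{Approximation Properties}\label{sec-results}

\begin{theorem}[Generative Property of ConvICNNs]\label{thm-main}
For every $d\ge1$ there is a constant $C_d$ with the following property. Let $(\PP_n),(\QQ_n)$ be convolutional distributions of radius $r\ge1$ with the same number of channels. Assume that $\PP_n$ has a density for all $n>2r$ and that the pixels of $\QQ_n$ lie in the unit ball. Then for every $\eta\in(0,1)$ there is a ConvICNN $\psi$ with window side
$$\rho\le(2r/\eta)^{C_d}$$
that satisfies, for all $n\ge4\rho$:
\begin{enumerate}[leftmargin=*]
\item \textbf{Generation:} $\WW(\nabla\psi\circ\PP_n,\QQ_n)\le\eta$.
\item \textbf{Nearly Optimal Cost:} $\big(\frac1N\EE_{\PP_n}\|X-\nabla\psi(X)\|^2\big)^{1/2}\le\WW(\PP_n,\QQ_n)+\eta$.
\item \textbf{Regularity:} $\psi$ is strongly convex and has a Lipschitz gradient, with constants independent of $n$.
\end{enumerate}
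\end{theorem}

The bound on $\rho$ does not depend on the number of channels or on the complexity of the two generators. The target may be discrete, multimodal or supported on a manifold.

\begin{corollary}[Universality]\label{cor}
Let $(\PP_n)$ be as in Theorem \ref{thm-main}, for example white noise. For any sequence $(\QQ_n)$ of distributions on the same spaces with finite second moments, the following are equivalent:
\begin{enumerate}[leftmargin=*]
\item for every $\eta>0$, some convolutional distribution $(\QQ'_n)$ has $\limsup_n\WW(\QQ_n',\QQ_n)\le\eta$;
\item for every $\eta>0$, some ConvICNN $\psi$ has $\limsup_n\WW(\nabla\psi\circ\PP_n,\QQ_n)\le\eta$.
\end{enumerate}
\end{corollary}

A cyclically monotone map with almost the right image has almost the optimal cost. One might expect it to be close to the optimal map. The next theorem shows that this can fail almost completely. We write $\mathrm{Var}(\QQ)=\EE_{\QQ}\|Y-\EE Y\|^2$, which is the error of the best constant map.

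\begin{theorem}[Noise Sensitivity of the Optimal Map]\label{thm-chaos}
For every $d\ge1$ and $\alpha\in(0,1)$ there are constants $p,\sigma,a,C>0$ and a function $F:\{0,1\}^{\ZZ^d}\to[-2,2]$ with the following properties. Let $\QQ_n$ be the law of the one-channel image
$$Y_v=F(S_{v+\cdot})+\sigma W_v,\qquad v\in\Lambda,$$
where $S_v\sim\mathrm{Bernoulli}(p)$ and $W_v\sim\mathcal N(0,1)$ are all independent and $S$ is extended periodically. Let $X,X'$ be independent standard Gaussian images, and let $T_n$ be the optimal map from the law of $X$ to $\QQ_n$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Efficient Generator.} For every $r\ge1$, the function $F$ is within $Cr^{-a}$, in the supremum norm, of a ReLU network with at most $Cr^C$ neurons that reads only the window $B_r$.
\item \textbf{Noise Sensitivity.} Let $t=n^{-a}$ and $X^t=e^{-t}X+\sqrt{1-e^{-2t}}X'$. For all large $n$ and every measurable $\varphi$,
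$$\EE\|T_n(X)-\varphi(X^t)\|^2\ge(1-\alpha)\,\mathrm{Var}(\QQ_n).$$
\item \textbf{Inapproximability.} Let $n$ be large. Suppose that $\varphi$ is $n^{a/4}$-Lipschitz, or that each output pixel of $\varphi$ depends only on input pixels within distance $n^{a/(4d)}$. Then
$$\EE\|T_n(X)-\varphi(X)\|^2\ge(1-\alpha)\,\mathrm{Var}(\QQ_n).$$
\end{enumerate}
\end{theorem}

Both distributions in Theorem \ref{thm-chaos} have smooth positive densities, and Corollary \ref{cor} applies to them. For $\alpha=0.01$, a fixed ConvICNN can therefore generate $\QQ_n$ to any prescribed accuracy at nearly optimal cost. Yet for large $n$ its unexplained variance percentage, the $\mathcal L^2$-UVP metric of \cite{w2gn}, is at least $99\%$.

\section{Conclusion}

Cyclical monotonicity does not reduce the class of distributions that convolutional generators can approximate, even when the optimal map is far from every convolutional map. Our results concern expressivity. The number of weights in Theorem \ref{thm-main} is independent of the image size, but we do not bound it polynomially. We also do not claim that minimizing the objective of \cite{w2gn} finds this network. The generator in Theorem \ref{thm-chaos} has polynomially decaying dependence, and we leave open whether a finite radius suffices for that theorem.

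\appendix
\section{Proofs}\label{app-proofs}

Subsection \ref{app-tools} lists standard inequalities. Subsection \ref{app-main} proves Theorem \ref{thm-main} and Corollary \ref{cor}. Subsections \ref{app-info} and \ref{app-chaos} prove Theorem \ref{thm-chaos} and can be read independently of Subsection \ref{app-main}.

\subsection{Information Inequalities}\label{app-tools}

Entropy $H$, mutual information $I$ and divergence $\KL$ are in nats. The standard Gaussian law is $\gamma$. Besides the chain rule and data processing, we use the following facts.
\begin{itemize}[leftmargin=2.5em]
\item[(M)] If $\mu'$ is a product of $N$ laws, any $\mu$ can be coupled with $\mu'$ so that the expected number of differing coordinates is at most $\sqrt{N\,\KL(\mu\|\mu')/2}$ \cite{marton}.
\item[(T)] Any $\mu$ on $\RR^N$ can be coupled with $\gamma$ at mean squared distance at most $2\KL(\mu\|\gamma)$ \cite{tal}.
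\item[(B)] Let $u$ be a bounded density with respect to $\gamma$, and $u_t$ its Ornstein--Uhlenbeck evolution. By de Bruijn's identity and the monotonicity of Fisher information \cite[Chapter 5]{bgl},
$$\KL(u\gamma\|\gamma)-\KL(u_t\gamma\|\gamma)\ge t\int\|\nabla\log u_t\|^2u_t\,d\gamma.$$
\item[(I)] If the blocks $X_b$ of $X$ are independent, then $\sum_bI(X_b;U)\le I(X;U)$.
\item[(S)] If $X\sim\gamma$ and $V$ is uniform on $\{\pm1\}^N$, then $\EE\langle X,V\rangle\le\sqrt{2N\,I(X;V)}$. This follows from the Donsker--Varadhan inequality and $\log\cosh x\le x^2/2$.
\end{itemize}

\subsection{Proof of the Generative Property}\label{app-main}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Constants $C$ depend only on $d$. Fix $\tau>0$ and then an integer $A\ge22$ such that
\begin{equation}\label{constants}
2d\,(2\cdot9^d\tau)^{37^{-d}}\le\tfrac12,\qquad(3A)^d\,2^{-A}\le\tfrac\tau2 .
\end{equation}
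The parameters $L_0\ge2r$, $K\ge1$ and $\rho\ge L_K$ are chosen at the end. Let $n\ge4\rho$ and $X\sim\PP_n$. A \emph{$k$-cell} is a set $L_ki+[0,L_k)^d$, and $i\in\ZZ^d$ is its index.

We take $\psi_k$ to be a supremum of affine functions with slopes in the support of the target crop. Then every pixel of each of its subgradients has norm at most $1$. Since $\PP_n$ has a density, all the convex functions $w(B)$ and $\Psi(U)$ are almost surely differentiable at $X$. At such a point
\begin{equation}\label{envelope}
\nabla\Psi(U)=\sum_{B\in\omega}\nabla w(B)\quad\text{for \emph{every} maximizing packing }\omega,
\end{equation}
because $\sum_{B\in\omega}w(B)$ touches $\Psi(U)$ from below.

\step{Part 1. Decomposition into Clusters.}
We declare some cubes \emph{active}, by induction on the level. Once this is done up to level $k$, join two active cubes of levels $\le k$ if their enlargements meet. The connected components are the \emph{$k$-clusters}. The \emph{support} of a cluster is the union of its enlargements, so different $k$-clusters have disjoint supports.

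A $k$-cube $B$ is \emph{shielded} if every $(k-1)$-cluster whose support meets $B$ has its support inside $B^+$. All $0$-cubes are shielded. A cube is \emph{active} if it is unshielded or $\Delta(B)>0$.

Both properties of $B$ are determined by $x$ within distance $2L_k$ of $B$. Indeed, $\Delta(B)$ depends only on $x_{B^+}$. A failure of shielding is witnessed by a chain of lower active cubes, stopped at the first enlargement that leaves $B^+$. All these enlargements meet $B^+$. By induction, the activity of such cubes is determined within distance $L_k+5L_{k-1}\le2L_k$ of $B$.

We claim that for all $k$ and all $U\subset\Lambda$:
\begin{itemize}[leftmargin=2.5em]
\item[(a)] if $B$ is a shielded $k$-cube with $B^+\subset U$, then $w(B)+\Psi_{k-1}(U\setminus B)-\Psi_{k-1}(U)=\Delta(B)$;
\item[(b)] the maximum $\Psi_k(U)$ is attained by a packing of active cubes.
\end{itemize}
Cubes from different clusters never conflict. So (b) implies that \eqref{Psi} splits into separate maximizations, one for each $k$-cluster. Each of them depends on $U$ only through the intersection of $U$ with the support of that cluster.

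Statement (a) is trivial for $k=0$. For $k\ge1$ it follows from (b) at level $k-1$. Clusters whose supports miss $B$ contribute equally to $\Psi_{k-1}(U\setminus B)$ and $\Psi_{k-1}(U)$. The other clusters are supported in $B^+$. Hence the difference is the same for $U$ as for $B^+$.

To deduce (b) at level $k$, take a maximizer with the fewest $k$-cubes. Let $B$ be one of them, and let $U'$ be $U$ with the other $k$-cubes removed. Then $B^+\subset U'$, and the lower levels contribute $\Psi_{k-1}(U'\setminus B)$. If $B$ were inactive, then by (a) we could delete it and reoptimize the lower levels without lowering the score. This contradicts minimality. So all its $k$-cubes are active, and the lower levels can be chosen active by induction.

\step{Part 2. Clusters Are Small.}
In this part we work on $\ZZ^d$. Let $q_k$ be the probability that a given $k$-cell contains the corner of an unshielded $k$-cube. We prove by induction that $q_k\le\tau/2$, and that for each $k$-cell $E$ and each integer $m\ge4$,
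\begin{equation}\label{tail}
\Pr\big(\text{the support of some $k$-cluster contains points }z\in E,\ z'\text{ with }|z-z'|_\infty\ge mL_k\big)\le2^{-m}.
\end{equation}
We have $q_0=0$. Assume $q_k\le\tau/2$. Call a $k$-cell \emph{bad} if the corner of an active $k$-cube lies within distance $4L_k$ of it. By \eqref{price}, this has probability at most $2\cdot9^d\tau$. The event depends only on the noise within distance $9L_k$ of the cell. Thus cells whose indices are pairwise at distance at least $19$ are bad independently.

Let $z$ lie in the support of a $k$-cluster, and suppose that this support has diameter at least $4L_k$. We show that the cell of $z$ is bad. Let $B$ be the $k$-cube with corner $z$. The support is not contained in $B^+$. Follow a chain of the cluster from $z$ to the first enlargement that leaves $B^+$. If the chain contains a $k$-cube, the corner of that cube is within $4L_k$ of $z$. Otherwise $B$ itself is unshielded, and so active.

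Supports are connected. Hence the event in \eqref{tail} yields a self-avoiding nearest-neighbour path of $m$ bad cells starting at $E$. There are at most $(2d)^m$ paths, and each contains at least $m/37^d$ independent cells. Now \eqref{constants} gives \eqref{tail}.

The $(k+1)$-cubes with corner in a given $(k+1)$-cell are covered by $(3A)^d$ cells of level $k$. If one of these cubes is unshielded, the event in \eqref{tail} occurs with $m=A$ for one of these cells. So $q_{k+1}\le(3A)^d2^{-A}\le\tau/2$, which closes the induction.

\step{Part 3. The Optimal Packing Covers Almost Everything.}
Among the maximizers of $\Psi(\Lambda)$, choose $\omega=\omega(X)$ with the most $(K-1)$-cubes, subject to this with the most $(K-2)$-cubes, and so on. Break the remaining ties by a fixed rule. Then:
\begin{itemize}[leftmargin=2.5em]
\item[(c)] if $B$ is a shielded $k$-cube with $\Delta(B)\ge0$, then $B^+$ meets a cube of $\omega$ of level at least $k$.
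\end{itemize}
Otherwise we could insert $B$ and reoptimize the levels below $k$. By (a) the score would not decrease, contrary to the choice of $\omega$.

Place a box $\Omega$ of side $L_K$ anywhere in $\Lambda$, and subdivide it into nested cells. Each $(k+1)$-cell has $A^d$ children of level $k$. Call a cell \emph{full} if the cubes of $\omega$ cover it. For $v\in\Omega$, let $j(v)$ be the number of cells that contain $v$ and have a full child. With $\vartheta=1-A^{-d}$ we have
\begin{equation}\label{kraft}
\sum_{v\in\Omega\text{ uncovered}}\vartheta^{-j(v)}\le|\Omega|.
\end{equation}
To see this when $\Omega$ is not full, descend from $\Omega$ by choosing uniformly among the children that are not full. Then pick a uniform pixel of the resulting $0$-cell. An uncovered $v$ is picked with probability at least $\vartheta^{-j(v)}/|\Omega|$.

Fix $v\in\Omega$ and $k<K$. Since $A\ge22$, the $(k+1)$-cell of $v$ contains a cubical array of $11^d$ children that avoids $v$. Let $\mathcal E_k$ be the event that the central cell of this array contains the corner of a shielded $k$-cube $B$ with $\Delta(B)\ge0$. This event depends only on the noise in the array. The arrays for different $k$ are disjoint, so $\mathcal E_0,\dots,\mathcal E_{K-1}$ are independent. By \eqref{price} and Part 2, each has probability at least $\tau-q_k\ge\tau/2$.

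On $\mathcal E_k$, statement (c) gives a covered cube of side $2L_k$ that meets $B^+$. It lies in the array and contains a whole $k$-cell. Hence $j(v)\ge\sum_k\mathbf 1_{\mathcal E_k}$, and $\EE\vartheta^{j(v)}\le(1-\tau A^{-d}/2)^K$. By \eqref{kraft} and the Cauchy--Schwarz inequality, the expected uncovered fraction of $\Omega$ is at most $(1-\tau A^{-d}/2)^{K/2}$. Averaging over the positions of $\Omega$ gives
\begin{equation}\label{cover}
\EE\,\#\{\text{pixels of $\Lambda$ not covered by }\omega\}\le Ne^{-K/C}.
\end{equation}

\step{Part 4. The Selection Bias Is Small.}
A packing has at most $N(2L_k)^{-d}$ cubes of level $k$. Let $H_2(x)\le2\sqrt x$ be the binary entropy. Counting the possible sets of corners, we obtain
$$H(\omega(X))\le N\sum_kH_2\big((2L_k)^{-d}\big)\le CNL_0^{-1/2}.$$
Fix a packing $\omega_0$ with $\pi_0=\Pr(\omega(X)=\omega_0)>0$. Its cubes are more than $2r$ apart, so the crops on them are independent, both under $\PP_n$ and under $\QQ_n$. Without conditioning, the collection $(\nabla\psi_{\mathrm{level}(B)}(X_B))_{B\in\omega_0}$ therefore has exactly the law of $(Y_B)_{B\in\omega_0}$ for $Y\sim\QQ_n$. Conditionally on $\omega(X)=\omega_0$, it has a density at most $1/\pi_0$ with respect to that law.

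Pull this density back to the i.i.d.\ noise that generates $Y$, and apply (M) to the noise. One noise variable affects at most $(2r+1)^d$ pixels. By \eqref{envelope}, we can thus couple the conditional law of $\nabla\Psi(\Lambda)(X)$ with $\QQ_n$ so that the two images differ, on average, in at most $(2r+1)^d\sqrt{N\log(1/\pi_0)/2}$ covered pixels.

Mix these couplings over $\omega_0$. All pixels lie in the unit ball, so Jensen's inequality and \eqref{cover} give
\begin{equation}\label{global}
\WW\big(\nabla\Psi(\Lambda)\circ\PP_n,\QQ_n\big)^2\le Cr^dL_0^{-1/4}+e^{-K/C}.
\end{equation}

\step{Part 5. Restriction to a Window.}
Let $\tilde\psi=\rho^{-d}\sum_u\Psi(u+D)$. This is \eqref{convicnn} with $f=\rho^{-d}\Psi(D)$ and $\beta=0$. Fix a pixel $v$. It lies in the support of at most one $(K-1)$-cluster. Let $\zeta$ be the largest distance from $v$ to a point of this support, or $0$ if there is no such cluster.

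Consider a window $u+D$ that contains $v+B_\zeta$. By (b), we can choose active maximizers for $\Psi(u+D)$ and $\Psi(\Lambda)$ that agree on the cluster of $v$. By \eqref{envelope}, the two gradients then agree at $v$. Of the $\rho^d$ windows that contain $v$, a fraction at most $2d\zeta/\rho$ fail to contain $v+B_\zeta$.

For $mL_{K-1}\le\rho$, the event $\zeta\ge mL_{K-1}$ is determined by the noise within distance $\rho+6L_{K-1}<n/2$ of $v$. So \eqref{tail} applies on $\Lambda$ and gives $\EE\min(\zeta,\rho)\le CL_K$. Therefore
\begin{equation}\label{local}
\tfrac1N\EE\|\nabla\tilde\psi(X)-\nabla\Psi(\Lambda)(X)\|^2\le CL_K/\rho .
\end{equation}
For a large $C$, choose
$$L_0=\lceil(Cr^d/\eta^2)^4\rceil,\qquad K=\lceil C\log(C/\eta)\rceil,\qquad\rho=\lceil C/\eta^2\rceil L_K .$$
Then $\rho\le(2r/\eta)^{C_d}$, and \eqref{global} and \eqref{local} give $\WW(\nabla\tilde\psi\circ\PP_n,\QQ_n)\le\eta/2$.

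Lemma \ref{lem-net} replaces $\tilde\psi$ by a ConvICNN $\psi$ with the same window, and this proves statements 1 and 3. The gradient of a convex function is optimal onto its own image. So the left side of statement 2 equals $\WW(\PP_n,\nabla\psi\circ\PP_n)$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $1\Rightarrow2$, truncate the generator of $\QQ'_n$ to a large ball. The resulting error in $\WW$ is small uniformly in $n$. Rescale to the unit ball, apply Theorem \ref{thm-main}, and scale the potential back. For $2\Rightarrow1$, note that $\nabla\psi\circ\PP_n$ is a convolutional distribution of radius $r+\rho$.
\end{proof}

\subsection{Correlations under an Information Constraint}\label{app-info}

We will build a target for which losing any information about $S$ costs a proportional amount of correlation. Slightly perturbing $X$ costs little correlation, so it must lose little information. This will force $T_n$ to be noise sensitive.

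A \emph{model} of radius $r$ is an image $Y=F(U)+\sigma W$. Here $U$ is an i.i.d.\ field with finitely many values, called the \emph{latent field}. The field $W\sim\gamma$ is independent of $U$, and $F(U)_v=F(U_{v+B_r})$ with $|F|\le2$ and $0\le\sigma\le1$. A \emph{coupling} is a joint law of $X\sim\gamma$ and $(U,W)$. Its \emph{correlation} is $\EE\langle X,Y\rangle/N$, and its \emph{rate} is $I(X;U)/N$.

Let $\Phi_n(R)$ be the supremum of the correlation over couplings of rate at most $R$. It is nondecreasing and takes values in $[0,3]$. It is concave, because mutual information is convex when the marginals are fixed. In particular,
\begin{equation}\label{scale}
\Phi_n(sR)\le s\,\Phi_n(R)\qquad\text{for }s\ge1.
\end{equation}

\begin{lemma}[Block Comparison]\label{lem-block}
The limit $\Phi=\lim_n\Phi_n$ exists, and $|\Phi-\Phi_\ell|\le Cr/\ell$ with $C=C(d)$.
\end{lemma}

\begin{proof}
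Place disjoint blocks of side $\ell$ in $\Lambda$, covering a fraction $s\ge1-d\ell/n$ of it, and regard each block as a torus. This changes the definition of $Y_v$ on a fraction at most $2dr/\ell$ of the pixels. Always $|\EE X_vY_v|\le3$.

Independent copies of a block coupling give $\Phi_n\ge\Phi_\ell-C(r/\ell+\ell/n)$. Conversely, restrict a coupling of rate $R$ to the blocks. By (I), their average rate is at most $R/s$. Concavity and \eqref{scale} give $\Phi_n\le\Phi_\ell+C(r/\ell+\ell/n)$. Both claims follow.
\end{proof}

From now on, $S$ is i.i.d.\ Bernoulli$(p)$ with $p<1/2$ and entropy $h\le1/4$ per pixel. The fields $V,V'$ consist of independent uniform signs. Put $\kappa=h^2/50000$. Constants $C$ may depend on $d$ and $p$.

\begin{lemma}[Every Component Uses Information]\label{lem-reserve}
Consider a model $Y=F(U)+\varepsilon V+\sigma W$ with latent field $(U,V)$, where $V$ is independent of $U$ and $0<\varepsilon\le1$. Let $R\in[h,1/2]$. Every coupling of rate at most $R$ whose correlation is sufficiently close to $\Phi_n(R)$ satisfies $I(X;U)\le(R-\kappa\varepsilon^2)N$.
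\end{lemma}

\begin{proof}
Put $\theta=\varepsilon h/24$, and assume that the correlation is at least $\Phi_n(R)-\theta^2$. Let $u=I(X;V\mid U)/N$. It suffices to prove $u\ge\kappa\varepsilon^2$. Since $V$ is independent of $U$, we have $I(X;V)\le uN$. So (S) gives $\EE\langle X,V\rangle\le N\sqrt{2u}$.

We keep $(X,U)$ and replace $(V,W)$. Conditionally on $U$, couple $X$ optimally with $W^*\sim\gamma$. Then $W^*$ is independent of $U$, and $\EE\langle X,W^*\rangle\ge\EE\langle X,W\rangle$. By (T), also $\EE\langle X,W^*\rangle\ge N-I(X;U)\ge N/2$. With a fresh $W'\sim\gamma$, set
$$\Xi=\theta W^*+\sqrt{1-\theta^2}\,W',\qquad\tilde V=\operatorname{sign}\Xi,\qquad\tilde W=\sqrt{1-\theta^2}\,W^*-\theta W'.$$
The triple $(U,\tilde V,\tilde W)$ has the required law. The new rate is at most $R+\theta^2$, because
$$I(X;\tilde V\mid U)\le I(W^*;\Xi)=-\tfrac N2\log(1-\theta^2)\le\theta^2N.$$
By the Hermite expansion of the sign function, $\EE[\tilde V_v\mid X,W^*]$ equals $\sqrt{2/\pi}\,\theta W_v^*$ plus a term of $L^2$ norm at most $\theta^3$. Hence $\EE\langle X,\tilde V\rangle\ge\theta N/3$. Replacing $W$ by $\tilde W$ lowers the correlation by at most $\theta^2$. Using \eqref{scale}, we get
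$$\Phi_n(R)-2\theta^2-\varepsilon\sqrt{2u}+\varepsilon\theta/3\le\Phi_n(R+\theta^2)\le\Phi_n(R)+3\theta^2/h.$$
Thus $\varepsilon\sqrt{2u}\ge\varepsilon\theta/3-4\theta^2/h=\varepsilon\theta/6$, and $u\ge\theta^2/72\ge\kappa\varepsilon^2$.
\end{proof}

The next lemma replaces independent signs by a local function of $S$ while nearly preserving $\Phi$.

\begin{lemma}[Derandomization]\label{lem-hash}
Let $F$ have radius $r$. Let $0<\varepsilon\le1$, $\varepsilon'>0$ and $|F|+\varepsilon'+\varepsilon\le2$. Put $\nu=6d+2$ and $R_*=h+\kappa\varepsilon^2$. For every integer $J\ge\max(r,J_0(d,p))$ there is a function $g:\{0,1\}^{B_L}\to\{\pm1\}$ with $L=J^\nu$ such that the limits $\Phi$ and $\Phi^g$ of the models
$$Y=F(S)+\varepsilon'V'+\varepsilon V+\sigma W,\qquad Y^g=F(S)+\varepsilon'g(S)+\varepsilon V+\sigma W,$$
with latent fields $(S,V',V)$ and $(S,V)$, satisfy
$$\Phi^g(R)\le\Phi(R)+C/J\quad\text{for all }R,\qquad\Phi^g(R_*)\ge\Phi(R_*)-C/J.$$
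Moreover, $g$ is computed by a ReLU network with at most $L^C$ neurons.
\end{lemma}

\begin{proof}
Let $\ell=J^2$, $m=J^6$ and $n=JL$, so that $L=m^dJ^2$. Divide the torus of side $n$ into \emph{cells} of side $m$, and divide these into \emph{blocks} of side $\ell$. The \emph{window} of a configuration $s$ at $v$ is the pattern $s_{v+B_L}$. Choose $g$ at random so that its values on any $2N$ distinct patterns are independent uniform signs. Subsection \ref{app-hash} gives such a family with small networks.

By Lemma \ref{lem-reserve}, there is a coupling $\pi$ for $Y$ on the torus of side $\ell$ with rate at most $R_*$, correlation at least $\Phi_\ell(R_*)-1/J$, and
\begin{equation}\label{budget}
I_\pi(X;S,V')\le h\ell^d .
\end{equation}
Let $\mu$ be the product law of $(S,V')$ on a block. Let $k(x\mid s,y)$ be the density under $\pi$, with respect to $\gamma$, of $X$ given $(S,V')=(s,y)$. Then
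\begin{equation}\label{kernel}
\sum_{s,y}\mu(s,y)\,k(x\mid s,y)=1,\qquad k\le(2/p)^{\ell^d}.
\end{equation}
On the large torus, sample $(S,V,W)$. Then, independently for each block $b$, draw $\tilde X_b$ from $\pi(\,\cdot\mid S_b,g(S)_b,V_b,W_b)$.

We use the following observation twice. For $z\ne0$ and a set $\Gamma$ of sites, at least $|\Gamma|/3$ of the pairs $\{w,w+z\}$, $w\in\Gamma$, can be chosen disjoint. Therefore
\begin{equation}\label{collision}
\Pr(S_w=S_{w+z}\text{ for all }w\in\Gamma)\le(1-p)^{|\Gamma|/3}.
\end{equation}

\step{Part 1. On One Block, $g(S)$ Looks Independent of $S$.}
Let $\mu_g$ be the law of $(S_b,g(S)_b)$. Then
$$\mu_g(s,y)-\mu(s,y)=\EE_S\big[\mathbf 1_{S_b=s}\big(\mathbf 1_{g(S)_b=y}-2^{-\ell^d}\big)\big].$$
Write the square of this expression using two independent copies of $S$. If their $2\ell^d$ windows at the sites of $b$ are all distinct, the average over $g$ vanishes. By \eqref{collision} and the analogous bound for windows from different copies, the mean square is at most $4\ell^{2d}(1-p)^{L^d/3}$.

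Now $\mu\ge(p/2)^{\ell^d}$ and $L\ge J^6\ell$. For large $J$, Chebyshev's inequality and a union bound over the $4^{\ell^d}$ pairs show that, with probability at least $3/4$,
\begin{equation}\label{ratio}
|\mu_g(s,y)/\mu(s,y)-1|\le J^{-2}\qquad\text{for all }s,y.
\end{equation}

\step{Part 2. The Image $\tilde X$ Is Almost Gaussian.}
Let $\mathcal D(g)$ be the divergence of the law of $\tilde X$ from $\gamma$ for a fixed $g$. We prove that
\begin{equation}\label{soft}
\EE_g\,\mathcal D(g)\le CN/J^2 .
\end{equation}
Let $\Gamma$ be the set of corners of the cells. Call $s$ \emph{good} if for all $v\ne v'$ there is $w\in\Gamma\cap(v+B_L)$ with $s_w\ne s_{w+v'-v}$. Each window contains at least $J^2$ corners. So \eqref{collision} gives $\Pr(S\text{ is not good})\le N^2(1-p)^{J^2/3}\le J^{-2}$ for large $J$. If $s,s'$ are good and agree on $\Gamma$, any two of their windows at different positions are distinct.

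Let $Z$ consist of $S_\Gamma$ and the indicator that $S$ is good. Then $H(Z)\le N/m^d+1$. By convexity, $\mathcal D(g)$ is at most the average divergence from $\gamma$ of the law of $\tilde X$ given $Z$. This conditional law always has density at most $(2/p)^N$. When $S$ is good, its density is $\Sigma/\Pr(Z)$, where
$$\Sigma(x)=\sum_{s'\text{ good},\ s'_\Gamma=S_\Gamma}\Pr(s')\prod_bk(x_b\mid s'_b,g(s')_b).$$
Hence
\begin{equation}\label{soft1}
\EE_g\,\mathcal D(g)\le CN/J^2+\EE\big[\mathbf 1_{S\text{ good}}\log\Sigma(\tilde X)\big].
\end{equation}

Condition on a good $S$, on the image $g(S)$ and on $\tilde X$. For a term $s'$ of the sum, let $O$ be the set of positions at which the windows of $s'$ and $S$ differ. On $O$, the values $g(s')_v$ are conditionally independent uniform signs. Outside $O$, we have $s'=S$ and $g(s')=g(S)$.

Call a cell \emph{new} if it lies in $O$, \emph{old} if it misses $O$, and \emph{cut} otherwise. The set $O$ is a union of cubes of side $2L+1$, so each axis-parallel line contains at most $n/L$ of its boundary edges. Each cut cell contains such an edge. Thus the cut cells have total volume at most $dNm^d/L=dN/J^2$.

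Group the terms $s'$ according to the types of all the cells. In each group, bound $k$ on the cut cells by \eqref{kernel} and average over the signs in the new cells. Then sum freely over $s'$ on the new and cut cells. By \eqref{kernel}, a new cell contributes the factor $1$. An old cell $E$ contributes $e^{\xi_E}$, where
$$\xi_E=\sum_{b\subset E}\big[\log k(\tilde X_b\mid S_b,g(S)_b)+\log\Pr(S_b)\big].$$
Summing over the types gives
$$\EE\big[\Sigma(\tilde X)\mid S,g(S),\tilde X\big]\le(2/p)^{dN/J^2}\prod_E\big(2+e^{\xi_E}\big).$$
By Jensen's inequality, the last term of \eqref{soft1} is at most
$$CN/J^2+\sum_E\big(\log3+\EE[\mathbf 1_{S\text{ good}}\max(\xi_E,0)]\big).$$

For good $S$, the image $g(S)$ is uniform. So we may bound the last expectation by that of $\max(\xi_E,0)$ under independent copies of $\pi$ on the blocks. There $\xi_E$ is a sum of $(m/\ell)^d$ i.i.d.\ terms, and their mean is nonpositive by \eqref{budget}. Their second moment is at most $C\ell^{2d}$, by \eqref{kernel} and the bound $\Pr(\log k<-x)\le e^{-x}$. The expectation is therefore at most $C\ell^d(m/\ell)^{d/2}\le Cm^d/J^2$. There are $N/m^d$ cells, and \eqref{soft} follows.

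By Markov's inequality, we can now fix $g$ that satisfies both \eqref{ratio} and $\mathcal D(g)\le CN/J^2$.

\step{Part 3. Comparison of the Two Models.}
For the upper bound, restrict a coupling for $Y^g$ on an arbitrarily large torus to blocks of side $\ell$. By \eqref{ratio}, a Markov kernel turns $(S_b,g(S)_b)$ into a pair with law $\mu$ and changes it with probability at most $J^{-2}$. This gives couplings for $Y$ on the torus of side $\ell$. The kernel does not increase information. Together with the change at the block boundaries, it alters the correlation by at most $C/J$. As in Lemma \ref{lem-block}, we obtain $\Phi^g\le\Phi_\ell+C/J\le\Phi+C/J$.

For the lower bound, \eqref{ratio} shows that $(\tilde X_b,S_b,g(S)_b,V_b,W_b)$ has density between $1-J^{-2}$ and $1+J^{-2}$ with respect to $\pi$. Hence $\EE\langle\tilde X,Y^g\rangle/N\ge\Phi_\ell(R_*)-C/J$. Given $(S,V)$, the blocks of $\tilde X$ are independent, so
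$$I(\tilde X;S,V)\le\sum_b\EE\,\KL\big(\mathrm{Law}(\tilde X_b\mid S,V)\,\|\,\gamma\big)\le(1+J^{-2})R_*N.$$
By (T), a Markov kernel turns $\tilde X$ into $X\sim\gamma$ with $\EE\|X-\tilde X\|^2\le CN/J^2$. This does not increase the rate, and it changes the correlation by at most $C/J$. Now \eqref{scale} gives $\Phi^g_n(R_*)\ge\Phi_\ell(R_*)-C/J$. Since $L/n=1/J$ and $r/\ell\le1/J$, Lemma \ref{lem-block} completes the proof.
\end{proof}

\subsection{Proof of Noise Sensitivity}\label{app-chaos}

\begin{proof}[Proof of Theorem \ref{thm-chaos}]
Let $\delta>0$ be small in terms of $\alpha$. Choose $p<1/2$ with $h=\delta^2$, and let $\sigma=\delta^3$. The constants in $O(\cdot)$ are absolute.

\step{Part 1. Construction of the Generator.}
Take a large integer $J_1$, and put
$$J_{k+1}=J_k^\nu,\qquad\varepsilon_1=1,\qquad\varepsilon_{k+1}=J_k^{-1/3}\qquad(k\ge1).$$
We require $\sum_{k\ge2}\varepsilon_k\le\delta$. Starting from $F_0=0$, we construct functions $F_k=\sum_{j\le k}\varepsilon_jg_j$ of radius at most $J_{k+1}$. Let $\Phi^{(k)}$ be the limit function of the model $F_k(S)+\varepsilon_{k+1}V+\sigma W$, with latent field $(S,V)$. We track its slope slightly to the right of $h$:
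$$s_k=\kappa\varepsilon_{k+1}^2/2,\qquad\lambda_k=\big[\Phi^{(k)}(h+2s_k)-\Phi^{(k)}(h+s_k)\big]/s_k .$$

For the initial model we have
\begin{equation}\label{initial}
\sqrt{2R}\,(1-2R)\le\Phi^{(0)}(R)\le\sqrt{2R}+\sigma .
\end{equation}
The upper bound follows from (S). For the lower bound, couple the pixels independently, with $\EE[V_v\mid X_v]=\tanh(\theta X_v)$ and $\theta=\sqrt{2R}$. The rate is at most $\theta^2/2$, because $x\tanh x-\log\cosh x\le x^2/2$. The correlation is $\theta\,\EE\cosh^{-2}(\theta X_v)\ge\theta(1-\theta^2)$.

Since $s_0\le\delta h$, concavity shows that $\lambda_0$ is at least the slope of $\Phi^{(0)}$ over $[(1+\delta)h,(1+2\delta)h]$. So \eqref{initial} gives $\lambda_0\ge(1-O(\delta))/\sqrt{2h}$.

To pass from $k$ to $k+1$, first add a new sign field with amplitude $\varepsilon_{k+2}$ to the model. This raises its limit function by an amount between $0$ and $\varepsilon_{k+2}$. Then apply Lemma \ref{lem-hash} with $\varepsilon'=\varepsilon_{k+1}$, $\varepsilon=\varepsilon_{k+2}$ and $J=J_{k+1}$, and call the resulting function $g_{k+1}$. Here $R_*=h+2s_{k+1}$ and $1/J=\varepsilon_{k+2}^3$. By concavity, $s_{k+1}\le s_k$ and \eqref{scale},
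\begin{align*}
\lambda_{k+1}&\ge\lambda_k-\frac{\varepsilon_{k+2}}{s_k}-\frac{C}{J_{k+1}s_{k+1}}\ge\lambda_k-C\sqrt{\varepsilon_{k+2}},\\
\Phi^{(k+1)}(h)&\ge\Phi^{(k)}(h)-\frac{C}{J_{k+1}}-\frac{6s_{k+1}}{h}.
\end{align*}
The total losses tend to zero as $J_1\to\infty$. Fix $J_1$ so large that, for some $\lambda$ and all $k$,
\begin{equation}\label{slope}
\lambda_k\ge\lambda\ge(1-O(\delta))/\sqrt{2h},\qquad\Phi^{(k)}(h)\ge(1-O(\delta))\sqrt{2h}.
\end{equation}

Put $F=\sum_{j\ge1}\varepsilon_jg_j$ and $a=1/(12\nu^2)$. If $k\ge1$ and $J_{k+1}\le r<J_{k+2}$, then $J_k^{\nu^2}>r$, and so
\begin{equation}\label{rate}
|F-F_k|\le2\varepsilon_{k+1}\le2r^{-4a}.
\end{equation}
The function $F_k$ has radius at most $r$ and a network with at most $Cr^C$ neurons. Smaller $r$ are absorbed into the constant. This proves statement 1.

\step{Part 2. Little Noise Destroys Little Information.}
Let $\Phi^\infty_n$ be the constrained correlation of $Y=F(S)+\sigma W$ on $\Lambda$, with latent field $S$. Choose $k$ as in \eqref{rate} for $r=\sqrt n$. By Lemma \ref{lem-block},
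\begin{equation}\label{finite}
\sup_R|\Phi_n^\infty(R)-\Phi^{(k)}(R)|\le3\varepsilon_{k+1}+Cn^{-1/2}\le Cn^{-2a}.
\end{equation}
Put $Y=T_n(X)$, and draw $(S,W)$ from its conditional law given $Y$. Every coupling has rate at most $h$. Therefore $c_n:=\EE\langle X,Y\rangle/N$ equals $\Phi_n^\infty(h)$. Concavity, \eqref{slope} and \eqref{finite} imply
$$\Phi_n^\infty(R)\le c_n-\lambda(h-R)+Cn^{-2a}\qquad\text{for }0\le R\le h.$$
The coupling of $X^t$ with $(S,W)$ has correlation $e^{-t}c_n\ge(1-t)c_n$. With $t=n^{-a}$, we conclude that
\begin{equation}\label{loss}
I(X;S)-I(X^t;S)\le hN-I(X^t;S)\le tN\,\frac{c_n+o(1)}{\lambda}.
\end{equation}

\step{Part 3. Prediction from the Noisy Input.}
Let $u_t(\cdot\mid s)$ be the density of $X^t$ given $S=s$, with respect to $\gamma$. It is bounded, since $S$ takes finitely many values. Let $\xi=\nabla\log u_t(X^t\mid S)$. By (B) and \eqref{loss},
$$\EE\|\xi\|^2\le N(c_n+o(1))/\lambda .$$
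Differentiating the identity $\sum_s\Pr(s)u_t(x\mid s)=1$ gives $\EE[\xi\mid X^t]=0$. Gaussian integration by parts gives $\EE[\xi\mid S]=\EE[X^t\mid S]$. Thus every square integrable $\varphi$ satisfies
$$\EE\langle\xi,F(S)-\varphi(X^t)\rangle=\EE\langle X^t,F(S)\rangle\ge e^{-t}(c_n-\sigma)N.$$
Apply the Cauchy--Schwarz inequality, and then \eqref{slope} and \eqref{finite}. For large $n$,
$$\tfrac1N\EE\|F(S)-\varphi(X^t)\|^2\ge\lambda(c_n-2\sigma)-o(1)\ge1-O(\delta).$$
Since $\EE\|Y-F(S)\|^2=\sigma^2N$, it follows that
\begin{equation}\label{mmse}
\EE\|T_n(X)-\varphi(X^t)\|^2\ge(1-O(\delta))N .
\end{equation}
This is trivial if $\varphi$ is not square integrable. Finally, $|F|\le1+\delta$ gives $\mathrm{Var}(\QQ_n)\le(1+O(\delta))N$. Statement 2 follows for small $\delta$.

\step{Part 4. Lipschitz and Local Maps.}
By \eqref{mmse}, it suffices to show that $\EE\|\varphi(X)-\varphi(X^t)\|^2=o(N)$. If $\varphi$ is $n^{a/4}$-Lipschitz, this expectation is at most $n^{a/2}\cdot2tN=o(N)$.

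For local maps, it is enough to treat the best one. This is $\varphi_v=\EE[T_v(X)\mid X_{v+B_r}]$, where $T=T_n$ and $r=n^{a/(4d)}$. Assume first that $T$ is smooth. Its Jacobian is symmetric and positive semidefinite, so
$$\EE|\partial_wT_v|\le\tfrac12\EE(\partial_vT_v+\partial_wT_w)=\tfrac12\EE(X_vT_v+X_wT_w)\le3 .$$
Hence $\EE\|\nabla\varphi_v\|\le3(2r+1)^d$. Join $X$ to $X^t$ by the arc $X\cos\theta+X'\sin\theta$, where $0\le\theta\le\arccos e^{-t}\le\sqrt{2t}$. At each point, the velocity is standard Gaussian and independent of the position. Therefore
$$\EE|\varphi_v(X)-\varphi_v(X^t)|\le3(2r+1)^d\sqrt{2t}\le Cn^{-a/4}.$$
The same bound holds without smoothness. Indeed, the Ornstein--Uhlenbeck smoothings of $T$ are smooth gradients of convex functions, their coordinates have no larger $L^2$ norms, and they converge to $T$ in $L^2$.

The fourth moments of $\varphi_v$ are bounded by those of $Y_v$. By H\"older's inequality, $\EE|\varphi_v(X)-\varphi_v(X^t)|^2\to0$ uniformly in $v$. This proves statement 3.
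\end{proof}

\section{Neural Network Architectures}\label{app-nets}

\subsection{Convolutional Input Convex Network}

\begin{lemma}[Realization by a ConvICNN]\label{lem-net}
Let $(\PP_n)$ be as in Theorem \ref{thm-main}. Let $\tilde\psi(x)=\sum_uf(x_{u+D})$ with $f$ convex and Lipschitz. For every $\eta>0$ there is a ConvICNN $\psi$ with window $D$ and CELU activations such that $\EE\|\nabla\psi(X)-\nabla\tilde\psi(X)\|^2\le\eta^2N$ for all $n\ge\rho+2r$. It is strongly convex and has a Lipschitz gradient, with constants independent of $n$.
\end{lemma}

\begin{proof}
Replacing $f$ by $f'$ changes each pixel of the gradient by at most $\sum_{u\in D}\|\nabla_uf-\nabla_uf'\|_{L^2}$ in $L^2$. The norms are taken under the law of $X_D$, which has a density and does not depend on $n$. If convex functions with a common Lipschitz bound converge pointwise, their gradients converge almost everywhere \cite[Theorem 24.5]{rock}, and hence in this $L^2$ space.

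We may therefore replace $f$ by a maximum of finitely many supporting affine functions $a_1,\dots,a_m$. This maximum equals $z_m+a_m$, where
$$z_1=0,\qquad z_{j+1}=\mathrm{ReLU}(z_j+a_j-a_{j+1}).$$
This is an ICNN. Applied at every pixel, it consists of convolutions of the input with window $D$, pointwise layers with nonnegative weights, and a final sum over the pixels.

By the same convergence argument, we may replace $\mathrm{ReLU}(z)$ by $s^{-1}\mathrm{CELU}(sz)$ with $s$ large. This activation is convex, nondecreasing and $1$-Lipschitz, and its derivative is Lipschitz. Each pixel belongs to $\rho^d$ windows, so the gradient of the resulting potential is Lipschitz uniformly in $n$. Finally, add $\beta\|x\|^2/2$ with a small $\beta>0$.
\end{proof}

\subsection{The Random Functions in Lemma \ref{lem-hash}}\label{app-hash}

We use the standard polynomial construction of limited independence. Identify a pattern in $\{0,1\}^{B_L}$ with an element of the field of size $2^{|B_L|}$. Evaluate a uniformly random polynomial of degree less than $2N$ at this element, and turn the first bit of the result into a sign. By Lagrange interpolation, the values on any $2N$ distinct patterns are independent and uniform.

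Since $N\le L^{2d}$, Horner's rule computes this function by a Boolean circuit of size $L^C$. On binary inputs, a bounded number of ReLU neurons implements each gate exactly.

\end{document}
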